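# The Dai–Yang Stepsize on Smooth Strongly Convex Functions: Inexact Line Searches with the Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex quadratics, Dai and Yang proved that the stepsize $\|g_k\|/\|Ag_k\|$ tends, from generic starting points, to the optimal constant stepsize. For a general function, their rule can be written as $\|g_{k+1}-g_k\|=\|g_k\|$. We determine its worst-case rate on $\mu$-strongly convex functions with $L$-Lipschitz gradient. Every step reduces $f-f_*+\|\nabla f\|^2/(L+\mu)$ by the factor $\rho^2=\big(\frac{L-\mu}{L+\mu}\big)^2$ or better, and this is sharp. More generally, any stepsizes with $0\le g_k^Tg_{k+1}\le\frac12\|g_{k+1}\|^2$ give $f_{k+1}-f_*\le1.15\,\rho^{2k}(f_1-f_*)$. Such stepsizes either tend to $\frac{2}{L+\mu}$ or make the error $o(\rho^{2k})$. If $L\ge3\mu$, the same holds under the one-sided Wolfe condition $0\le g_k^Tg_{k+1}\le0.1\|g_k\|^2$. These inexact line searches therefore have the worst-case rate of the exact one. Alternating the Dai–Yang step with the exact line search gives a strictly better rate on the whole class. An example shows that the constant $\frac12$ cannot be replaced by $1$.

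**Key words:** gradient method, steepest descent method, inexact line search, strongly convex function, worst-case rate.

**Mathematics Subject Classification:** 65K05, 90C25.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad f\in\mathcal F_{\mu,L},\tag{1.1}$$

where $0<\mu<L$ and $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient in the Euclidean norm. Let $x_*$ be the solution, and write $f_*=f(x_*)$, $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Starting from $x_1$, the gradient method computes

$$x_{k+1}=x_k-\alpha_kg_k,\qquad\alpha_k>0,\tag{1.2}$$

and stops if $g_k=0$. We set

$$\kappa=\frac L\mu,\qquad\rho=\frac{\kappa-1}{\kappa+1},\qquad\alpha^{OPT}=\frac2{L+\mu}.$$

The steepest descent stepsize $\alpha_k^{SD}$ minimizes $f$ along $-g_k$, and is characterized by $g_k^Tg_{k+1}=0$. De Klerk, Glineur and Taylor [5] proved that both $\alpha_k^{SD}$ and the best constant stepsize $\alpha^{OPT}$ satisfy the sharp bound

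$$f_{k+1}-f_*\le\rho^2(f_k-f_*).\tag{1.3}$$

A variant of the Polyak stepsize has the same rate [3]. These three choices need, respectively, an exact line search, the constants $\mu$ and $L$, and the value $f_*$.

For a quadratic with Hessian $A$ and extreme eigenvalues $\mu$ and $L$, Dai and Yang [4] introduced the stepsize $\|g_k\|/\|Ag_k\|$. Following the approach of Akaike [1], they proved that it tends to $\alpha^{OPT}$ if $g_1$ has components along both extreme eigenvectors. They also observed that its reciprocal is a difference quotient of the gradient along $-g_k$. For a general $f$ this quotient depends on the length of the increment, and we take the increment to be the step itself:

$$\alpha_k=\frac{\|x_{k+1}-x_k\|}{\|g_{k+1}-g_k\|},\qquad\text{or equivalently}\qquad g_k^Tg_{k+1}=\tfrac12\|g_{k+1}\|^2.\tag{1.4}$$

Both forms say that $\|g_{k+1}-g_k\|=\|g_k\|$. A solution exists, since $\|g_{k+1}-g_k\|$ vanishes at $\alpha_k=0$ and is at least $\|g_k\|$ at $\alpha_k^{SD}$. We call any solution a *Dai–Yang stepsize*. For quadratics it is the stepsize of [4].

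Does the connection between (1.4) and the optimal stepsize survive when $f$ is not quadratic? There is then no eigenvector expansion to work with. Nor can one hope for (1.3), which fails for this stepsize even on quadratics (see Section 3).

Later analyses of the stepsize, such as [7, 15], use its spectral properties on quadratics. Another rule that tends to $\alpha^{OPT}$ is analyzed in [13], again for quadratics. Malitsky and Mishchenko [8] treat general convex functions with a safeguarded quotient from the previous step, but do not obtain the rate $\rho$. Schedules containing long steps can improve even the order of convergence [2], also when $L$ is unknown [10], but they allow $f$ to increase. Here we study monotone rules and their exact rates.

We will show that (1.4) has exactly the worst-case rate $\rho$ on $\mathcal F_{\mu,L}$. The same is true if one accepts *any* stepsize with

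$$0\le g_k^Tg_{k+1}\le\max\left\{\tfrac12\|g_{k+1}\|^2,\ \sigma\|g_k\|^2\right\},\tag{1.5}$$

where one may take $\sigma=0$ for every $\kappa$, and $\sigma=0.1$ for $\kappa\ge3$. For a quadratic and $\sigma=0$, the accepted stepsizes form the interval between the Dai–Yang stepsize and $\alpha_k^{SD}$. The term in $\sigma$ is the curvature condition of Wolfe [14]. We know of no earlier inexact line search, free of $\mu$, $L$ and $f_*$, that has been proved to retain the rate $\rho$ on $\mathcal F_{\mu,L}$.

We will also prove that the alternation of the two stepsizes, suggested for linear systems in [4, (4.1)], has a worst-case rate strictly smaller than $\rho$. The proofs are given in Section 2. Section 3 contains examples which show that the rate $\rho$ is attained and that (1.5) cannot be relaxed freely. Section 4 discusses what remains open.

## 2. Theoretical Analysis

Define

$$r_*=\frac{2+\rho}{2-\rho}=\frac{3\kappa+1}{\kappa+3},\qquad\sigma_\kappa=\rho\,(1-r_*^{-1/2}).\tag{2.1}$$

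Then $1<r_*<\min\{3,\kappa\}$. The number $\sigma_\kappa$ increases with $\kappa$, exceeds $0.1$ at $\kappa=3$, and tends to $1-1/\sqrt3\approx0.42$. Our main results are the following two theorems.

**Theorem 2.1** *Let $f\in\mathcal F_{\mu,L}$ and $0\le\sigma\le\sigma_\kappa$. If every step of (1.2) satisfies (1.5), then*

$$f_{k+1}-f_*\le c_\kappa\,\rho^{2k}\exp\Big(-\frac{\mu^2}2\sum_{j=1}^k(\alpha_j-\alpha^{OPT})^2\Big)(f_1-f_*),\tag{2.2}$$

*where $c_\kappa=r_*^{1/(\kappa+1)}\le3^{1/8}<1.15$. In particular, if the method does not stop, then $\sum_k(\alpha_k-\alpha^{OPT})^2<\infty$ or $f_k-f_*=o(\rho^{2k})$.*

**Theorem 2.2** *Let $f\in\mathcal F_{\mu,L}$, and let $\alpha_k$ be a Dai–Yang stepsize. Then*

$$f_{k+1}-f_*+\frac{\|g_{k+1}\|^2}{L+\mu}\le\rho^2\Big(f_k-f_*+\frac{\|g_k\|^2}{L+\mu}\Big).\tag{2.3}$$

*If in addition $\alpha_{k+1}=\alpha_{k+1}^{SD}$, then*

$$f_{k+2}-f_*\le\hat\rho^{\,4}(f_k-f_*),\qquad\text{where}\quad\hat\rho^{\,2}=\frac{(\kappa-1)^2}{\kappa^2+1+\kappa\sqrt{4+\rho^2}}<\rho^2.\tag{2.4}$$

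The proofs rest on four lemmas. The idea is to use a one-parameter family of potentials and to let the actual stepsize select the next parameter. Potentials that combine $f$ and $\|\nabla f\|^2$ with varying weights are familiar from the analysis of prescribed stepsizes; see, for example, [12].

After a translation and a scaling, we assume throughout the proofs that

$$x_*=0,\qquad f_*=0,\qquad L=1,\qquad\mu=1/\kappa.$$

As in [5], our basic tool is the interpolation inequality [11]: for all $x$ and $y$,

$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac\mu2\|x-y\|^2+\frac{\|\nabla f(x)-\nabla f(y)-\mu(x-y)\|^2}{2(1-\mu)}.\tag{2.5}$$

This is [9, Theorem 2.1.5] applied to the convex function $f-\frac\mu2\|\cdot\|^2$. Put

$$u(x)=\frac{\nabla f(x)-\mu x}{1-\mu},\qquad q(x)=\frac{\|\nabla f(x)\|^2-2\mu f(x)}{1-\mu}.$$

The lemmas concern a single step $x_+=x-\alpha g$ with $\alpha>0$ and $g=\nabla f(x)\ne0$. We write $g_+=\nabla f(x_+)$, $q=q(x)$, $q_+=q(x_+)$ and

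$$G=\|g\|^2,\qquad Y=g^Tg_+,\qquad v=u(x)-u(x_+).$$

It follows from these definitions that

$$(1-\mu)v=(1-\mu\alpha)g-g_+,\qquad(1-\mu)g^Tv=(1-\mu\alpha)G-Y.\tag{2.6}$$

**Lemma 2.3** *We have $q(y)\ge\|u(y)\|^2$ for all $y$. For every $\ell>0$, the quantities*

$$\begin{aligned}
S_1&=\ell q+q_+-\frac{\ell}{1+\ell}\|v\|^2,\\
S_2&=q_+-q+2g^Tv-\|v\|^2,\\
S_3&=\alpha g^Tv-\|v\|^2
\end{aligned}$$

*are nonnegative. Moreover, with $h(\alpha)=\frac{\alpha-1}{(1+\mu)\alpha}$ and $\bar Y=h(\alpha)(1-\mu\alpha)G$,*

$$(1-\mu)^2S_3=(1+\mu)\alpha(\bar Y-Y)+2Y-\|g_+\|^2.\tag{2.7}$$

**Proof** Apply (2.5) to the pair $(0,y)$, multiply by $2\mu$ and complete the square. This gives

$$\|\nabla f(y)\|^2-2\mu f(y)\ge\frac{\|\nabla f(y)-\mu y\|^2}{1-\mu},$$

which is $q(y)\ge\|u(y)\|^2$. Hence

$$\|v\|^2\le(1+\ell)\|u(x)\|^2+(1+\ell^{-1})\|u(x_+)\|^2\le(1+\ell)q+(1+\ell^{-1})q_+,$$

and $S_1\ge0$.

For the pair $(x,x_+)$, inequality (2.5) reads

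$$f(x)-f(x_+)\ge\alpha Y+\frac\mu2\alpha^2G+\frac{1-\mu}2\|v\|^2.$$

Since $g_++\mu\alpha g=g-(1-\mu)v$, we obtain

$$(1-\mu)(q_+-q)\ge\|g_++\mu\alpha g\|^2-G+\mu(1-\mu)\|v\|^2=(1-\mu)(\|v\|^2-2g^Tv).$$

Thus $S_2\ge0$. Adding (2.5) for the pairs $(x,x_+)$ and $(x_+,x)$ gives

$$\alpha[(1-\mu\alpha)G-Y]\ge(1-\mu)\|v\|^2,$$

which is $S_3\ge0$ by (2.6). Finally, (2.7) follows by substituting (2.6) into $S_3$. □

For $r\in[1,r_*]$ we define the potential

$$V_r(x)=2\mu f(x)+\mu(r-1)q(x)=\|\nabla f(x)\|^2-(1-\mu r)q(x).$$

Because $q(x)\ge0$ and $\mu r_*<1$, we have

$$2\mu f(x)=V_1(x)\le V_r(x)\le\|\nabla f(x)\|^2.\tag{2.8}$$

With a pair $r,s\in[1,r_*]$ we associate the numbers

$$\omega=\sqrt{\frac rs},\qquad a=a(\omega)=\frac{1+\omega}{1+\mu\omega},\qquad m=1-\mu a=\frac{1-\mu}{1+\mu\omega},\qquad\theta=\frac{\omega(s-1)}{1+\omega}.\tag{2.9}$$

The function $a(\omega)$ is increasing, takes values in $(1,1/\mu)$, and satisfies $a(1)=\alpha^{OPT}$ and $a-1=\omega m$. It follows that $h(a)=\rho\omega/(1+\omega)$, and hence

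$$\frac\theta{1+\theta}=\frac{(s-1)(1+\omega)}{\rho\,(1+s\omega)}\;h(a).\tag{2.10}$$

The next lemma shows that the stepsize $a$ carries $V_r$ to $V_s$ with the factor $m^2$. It also bounds the effect of using $\alpha$ instead of $a$.

**Lemma 2.4** *For all $r,s\in[1,r_*]$ and $\alpha>0$,*

$$V_s(x_+)\le m^2V_r(x)-\mu^2(a-\alpha)^2G-2\mu R,\tag{2.11}$$

*where*

$$R=(1-\mu)\theta S_3+(a-\alpha)\big[\theta(1-\mu\alpha)G-(1+\theta)Y\big].\tag{2.12}$$

**Proof** Take $\ell=a-1$ in $S_1$, and set

$$c_1=\mu(1+m+s\ell-s),\qquad c_2=1-\mu(1+m+s\ell),\qquad c_3=\frac{2\mu\ell(s-1)}a=2\mu(1-\mu)\theta.$$

Using $\mu a=1-m$ and $m+\mu\ell=1-\mu$, we find

$$\begin{aligned}
c_1\ell-c_2&=\mu s\ell^2-m^2,&c_1+c_2&=1-\mu s,\\
2c_2+c_3a&=2m(1-\mu),\qquad&c_1\ell/a+c_2+c_3&=(1-\mu)^2.
\end{aligned}$$

These are the coefficients of $q$, $q_+$, $g^Tv$ and $-\|v\|^2$ in

$$\Sigma=c_1S_1+c_2S_2+c_3(a\,g^Tv-\|v\|^2).$$

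Since $rm^2=s\ell^2$, it follows that

$$\begin{aligned}
m^2V_r(x)-V_s(x_+)&=m^2G-\|g_+\|^2+(\mu s\ell^2-m^2)q+(1-\mu s)q_+\\
&=\Sigma+\|mg-(1-\mu)v\|^2-\|g_+\|^2.
\end{aligned}$$

By (2.6), $mg-(1-\mu)v=g_+-\mu(a-\alpha)g$. Also $a\,g^Tv-\|v\|^2=S_3+(a-\alpha)g^Tv$. Using (2.6) once more for $g^Tv$, we arrive at the identity

$$m^2V_r(x)-V_s(x_+)=c_1S_1+c_2S_2+\mu^2(a-\alpha)^2G+2\mu R.$$

It remains to check that $c_1$ and $c_2$ are nonnegative. Note that $r_*-1=\frac{2(1-\mu)}{1+3\mu}$. From $s\omega=\sqrt{rs}\ge1$ and $\omega<3$ we get

$$\frac{c_1}\mu=m(1+s\omega)-(s-1)\ge\frac{2(1-\mu)}{1+\mu\omega}-\frac{2(1-\mu)}{1+3\mu}\ge0.$$

From $\omega(s-1)=\sqrt r\,(\sqrt s-1/\sqrt s)\le r_*-1$ we get

$$c_2=m\,[1-\mu-\mu\omega(s-1)]\ge m(1-\mu r_*)\ge0.\qquad\square$$

We now give two ways to ensure that $R\ge0$.

**Lemma 2.5** *Suppose that $0\le Y\le\max\{\frac12\|g_+\|^2,\sigma_\kappa G\}$. Then for every $r\in[1,r_*]$ there is an $s\in[1,r_*]$ such that $R\ge0$.*

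**Proof** As $s$ decreases from $r_*$ to $1$, the number $a$ runs through the interval $[a(\sqrt{r/r_*}),\,a(\sqrt r)]$. Choose $s$ so that $a$ is the point of this interval nearest to $\alpha$.

If $\alpha=a$, then $R=(1-\mu)\theta S_3\ge0$. If $\alpha>a$, then $s=1$ and $\theta=0$, so that $R=(\alpha-a)Y\ge0$.

Let $\alpha<a$. Then $s=r_*$ and $r_*^{-1/2}\le\omega\le1$. In particular, $1-\mu\alpha>1-\mu a(1)=\rho$. By (2.12), it suffices to show that

$$Y\le\frac\theta{1+\theta}(1-\mu\alpha)G.\tag{2.13}$$

The bound $\omega\ge r_*^{-1/2}$ gives $\theta\ge\sqrt{r_*}-1$. The right-hand side of (2.13) is therefore at least $\sigma_\kappa G$, which settles the case $Y\le\sigma_\kappa G$.

Otherwise $2Y\le\|g_+\|^2$. Then (2.7) and $S_3\ge0$ imply $Y\le\bar Y$. As $h$ is increasing, we have $Y\le h(a)(1-\mu\alpha)G$. Since $s=r_*>1$ and $\omega\le1$,

$$\frac{(s-1)(1+\omega)}{1+s\omega}\ge\frac{2(r_*-1)}{r_*+1}=\rho.$$

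Thus $h(a)\le\theta/(1+\theta)$ by (2.10), and (2.13) follows. □

**Lemma 2.6** *Suppose that $2Y=\|g_+\|^2$. Then $R\ge0$ for all $r,s\in[1,r_*]$ such that*

$$(s-1)(1+\omega)=\rho\,(1+s\omega).\tag{2.14}$$

**Proof** By (2.7),

$$(1-\mu)^2S_3=(1+\mu)\alpha(\bar Y-Y).$$

Hence $0\le Y\le\bar Y$, and $\bar Y\ge0$ forces $1\le\alpha\le1/\mu$. After this expression for $S_3$ is substituted into (2.12), $R$ becomes an affine function of $Y$ for fixed $\alpha$ and $G$. So we need only check its values at $Y=0$ and $Y=\bar Y$.

The value at $Y=0$ is

$$\theta(1-\mu\alpha)G\Big(\frac{\alpha-1}{1-\mu}+a-\alpha\Big)\ge\theta(1-\mu\alpha)G\,(a-1)\ge0.$$

By (2.10) and (2.14), $\theta=(1+\theta)h(a)$. The value at $Y=\bar Y$ is therefore

$$(1+\theta)(1-\mu\alpha)G\,(a-\alpha)\big(h(a)-h(\alpha)\big),$$

which is nonnegative because $h$ is increasing. □

**Proof of Theorem 2.1.** Put $r_1=1$. Given $r_k$, apply Lemma 2.5 to the $k$th step with $r=r_k$, and let $r_{k+1}=s$. Define

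$$\beta=\frac\mu{1+\mu},\qquad W_k=r_k^{-\beta}V_{r_k}(x_k).$$

Let $\omega$, $a$ and $m$ belong to the pair $(r_k,r_{k+1})$. By Lemma 2.4, (2.8) and $m<1$,

$$V_{r_{k+1}}(x_{k+1})\le\big[m^2-\mu^2(a-\alpha_k)^2\big]V_{r_k}(x_k)\le m^2e^{-\mu^2(a-\alpha_k)^2}V_{r_k}(x_k).$$

Since $r_k/r_{k+1}=\omega^2$ and $\omega m=a-1$, this means that

$$W_{k+1}\le e^{2\phi(a)-\mu^2(a-\alpha_k)^2}W_k,\tag{2.15}$$

where

$$\phi(t)=(1-\beta)\log(1-\mu t)+\beta\log(t-1),\qquad1<t<1/\mu.$$

At $t=\alpha^{OPT}$ we have $1-\mu t=t-1=\rho$, so that $\phi=\log\rho$ and $\phi'=0$ there. On the whole interval,

$$-\phi''(t)=\frac{(1-\beta)\mu^2}{(1-\mu t)^2}+\frac\beta{(t-1)^2}\ge\mu^2.$$

Consequently $2\phi(a)\le2\log\rho-\mu^2(a-\alpha^{OPT})^2$. Moreover,

$$(a-\alpha^{OPT})^2+(a-\alpha_k)^2\ge\tfrac12(\alpha_k-\alpha^{OPT})^2.$$

Hence (2.15) yields

$$W_{k+1}\le\rho^2\exp\Big(-\frac{\mu^2}2(\alpha_k-\alpha^{OPT})^2\Big)W_k.$$

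Now $W_1=2\mu f_1$, and $2\mu f_{k+1}\le r_*^\beta W_{k+1}$ by (2.8). This proves (2.2) with $c_\kappa=r_*^\beta$.

Finally, $\beta=(1-\rho)/2$, and $\log r_*\le\rho\log3$ because $\log\frac{2+\rho}{2-\rho}$ is convex on $[0,1]$. Thus $\log c_\kappa\le\frac12\rho(1-\rho)\log3\le\frac18\log3$. The last assertion of the theorem is immediate from (2.2). □

**Proof of Theorem 2.2.** The pair $r=s=r_*$ has $\omega=1$ and $m=\rho$, and it satisfies (2.14). Lemmas 2.4 and 2.6 give $V_{r_*}(x_{k+1})\le\rho^2V_{r_*}(x_k)$. This is (2.3), since

$$V_{r_*}(x)=\frac{2\mu(1+\mu)}{1+3\mu}\Big(f(x)+\frac{\|\nabla f(x)\|^2}{1+\mu}\Big).$$

For (2.4), let $\tau>1$ solve $\tau-\tau^{-1}=\rho$. Then

$$\frac{2(\tau^2-1)}{\tau^2+1}\le\frac{\tau^2-1}\tau=\rho=\frac{2(r_*-1)}{r_*+1},$$

so $\tau^2\le r_*$. The pair $(r,s)=(1,\tau^2)$ has $\omega=1/\tau$ and satisfies (2.14). Therefore the Dai–Yang step gives

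$$V_{\tau^2}(x_{k+1})\le\Big(\frac{1-\mu}{1+\mu/\tau}\Big)^2V_1(x_k).$$

For the steepest descent step we use the pair $(r,s)=(\tau^2,1)$. Here $\theta=0$ and $Y=0$, so $R=0$, and Lemma 2.4 gives

$$V_1(x_{k+2})\le\Big(\frac{1-\mu}{1+\mu\tau}\Big)^2V_{\tau^2}(x_{k+1}).$$

Combining the two estimates and using

$$(1+\mu\tau)(1+\mu/\tau)=1+\mu^2+\mu\sqrt{4+\rho^2}>(1+\mu)^2,$$

we obtain (2.4). □

**Remark** A stepsize satisfying (1.5) can be found from gradient values alone. We return to general $L$, and take $0\le\sigma\le\sigma_\kappa$. Call a trial stepsize *long* if it violates the left inequality in (1.5), and *short* if it violates the right one. The stepsize $0$ is short. Since $g_k^T\nabla f(x_k-\alpha g_k)$ is strictly decreasing in $\alpha$, short stepsizes lie below $\alpha_k^{SD}$ and long ones lie above it. Double the trial stepsize while it is short, and then bisect until a trial is accepted.

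Let $\bar g=\nabla f(x_k-\alpha_k^{SD}g_k)$. For $\alpha_k=\alpha_k^{SD}-t$ with $t\ge0$, Lipschitz continuity gives

$$0\le g_k^Tg_{k+1}\le Lt\|g_k\|^2,\qquad\|g_{k+1}-g_k\|\ge\sqrt{\|g_k\|^2+\|\bar g\|^2}-Lt\|g_k\|.$$

Such a stepsize is therefore accepted whenever

$$Lt\le\delta:=\max\Big\{\sigma,\ \sqrt{1+\|\bar g\|^2/\|g_k\|^2}-1\Big\}.$$

All accepted stepsizes lie in $[\frac1{2L},\frac1\mu]$. If $\delta>0$, a search started from the previous stepsize thus ends after $O(\log(2\kappa+\kappa/\delta))$ gradient evaluations. The case $\delta=0$ occurs only if $\sigma=0$ and the search line passes through $x_*$. The trial points then reach $x_*$ or converge to it.

## 3. Examples

We first show that the rate in Theorem 2.1 and the factor in (2.3) are exact. Take

$$f(x)=\tfrac12x^T\mathrm{diag}(\mu,L)\,x,\qquad g_1=(\sqrt r,\,1)^T,\qquad1\le r\le r_*.$$

The constant stepsize $\alpha^{OPT}$ produces $g_{k+1}=\rho^k(\sqrt r,(-1)^k)^T$. Hence $f_{k+1}=\rho^{2k}f_1$ and

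$$\frac{g_k^Tg_{k+1}}{\|g_{k+1}\|^2}=\frac{r-1}{\rho(r+1)}\in\big[0,\tfrac12\big].$$

All these sequences satisfy (1.5). For $r=r_*$ every step is a Dai–Yang step, and (2.3) holds with equality. This is the limiting distribution found in [4].

For $r=1$ every step is a steepest descent step. The Dai–Yang step from this $x_1$ is strictly shorter, so it gives $f_2>\rho^2f_1$. Thus (1.3) fails for the Dai–Yang stepsize, and $c_\kappa$ cannot be replaced by $1$ in (2.2).

One might suspect that the rate $\rho$ holds, for large $\kappa$, under any condition of the type (1.5) with constants below $1$. This is false. The construction starts from a cycle of the gradient method, in the spirit of [6], and adds a slowly decaying coordinate.

**Theorem 3.1** *There is a constant $\sigma_0<1$ with the following property. For every sufficiently large $\kappa$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^3$ and a sequence (1.2) such that*

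$$0<g_k^Tg_{k+1}\le\sigma_0\min\{\|g_k\|^2,\|g_{k+1}\|^2\}\quad\text{for all }k,\tag{3.1}$$

*but $\lim_{k\to\infty}(f_k-f_*)^{1/k}>\rho^2$.*

**Proof** Let $L=1$. We first choose planar data that do not depend on $\mu$, with indices taken modulo $3$. Put

$$(\alpha_1,\alpha_2,\alpha_3)=(2.45,\ 1.05,\ 2.45),$$

$$z_2=(0.7-\eta^3,\ \eta),\qquad z_3=(0.7,\ 0),\qquad z_1=-\tfrac37z_2-z_3.$$

Then $\sum_i\alpha_iz_i=0$, so the points $y_1=0$, $y_{i+1}=y_i-\alpha_iz_i$ form a cycle. Let $b_i=y_i-z_i$ and

$$d_i=b_i-b_{i+1}=(\alpha_i-1)z_i+z_{i+1}.$$

At $\eta=0$, the pairs $(z_{i+1}^Td_i,\ z_i^Td_i)$ for $i=1,2,3$ are

$$(-0.525,\ 0.75),\qquad(0.5145,\ 0.5145),\qquad(-0.015,\ 0.0105).$$

The left entries have a negative sum and the right entries a positive sum. Further, $(z_2-z_3)^Td_2=0.05\eta^2+O(\eta^3)$. For small $\eta>0$, the three pairs therefore bound nonempty open intervals, from which we can pick three numbers with sum zero. Write these numbers as $\psi_i-\psi_{i+1}$. Then

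$$z_j^T(b_i-b_j)<\psi_i-\psi_j\qquad\text{for all }i\ne j.\tag{3.2}$$

For small $\eta>0$ we also have

$$0<1+z_i^Tz_{i+1}<1+\min\{\|z_i\|^2,\|z_{i+1}\|^2\}.\tag{3.3}$$

Indeed, $z_1^Tz_2$ and $z_3^Tz_1$ are close to $-0.7$, while $z_2^Tz_3<0.49=\|z_3\|^2<\|z_2\|^2$. Fix such an $\eta$.

Next let $p_i=K+2\psi_i$. As $K\to\infty$, we have $\sqrt{p_ip_j}-p_j\to\psi_i-\psi_j$. By (3.2), we can fix $K$ so that all $p_i>0$ and

$$p_j+z_j^T(b_i-b_j)<\sqrt{p_ip_j}\qquad\text{for all }i\ne j.\tag{3.4}$$

Set $t_i=p_i-z_i^Tb_i$.

We now introduce $\mu$. Let $\xi_1=1/\mu$ and $\xi_{i+1}=[1-\alpha_i\mu(1+\mu t_i)]\xi_i$, and put

$$\nu=\xi_4/\xi_1=1-5.95\mu+O(\mu^2).$$

Define vectors in $\mathbb R^3$ by

$$x_i=(\xi_i,\ y_i),\qquad g_i=\big(\mu(1+\mu t_i)\xi_i,\ z_i\big),\qquad i=1,2,3,$$

and extend them by $x_{k+3}=\nu x_k$ and $g_{k+3}=\nu g_k$. Since $y_1=0$, the relation $x_{k+1}=x_k-\alpha_kg_k$ holds for all $k$.

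It remains to find a function with these gradients. For $i=1,2,3$, let

$$u_i=\frac{g_i-\mu x_i}{1-\mu}=\frac{(\mu^2t_i\xi_i,\ z_i-\mu y_i)}{1-\mu},\qquad w_i=x_i-u_i,\qquad P_i=u_i^Tw_i.$$

As $\mu\to0$, we have $\mu\xi_i\to1$, and hence

$$u_j^Tw_i\to t_j+z_j^Tb_i=p_j+z_j^T(b_i-b_j).$$

By (3.4), for small $\mu$ we have $P_i>0$ and $u_j^Tw_i<\sqrt{P_iP_j}$ for $i\ne j$. Consider the convex function

$$\Psi(w)=\frac12\Big(\max\Big\{0,\ \frac{u_1^Tw}{\sqrt{P_1}},\ \frac{u_2^Tw}{\sqrt{P_2}},\ \frac{u_3^Tw}{\sqrt{P_3}}\Big\}\Big)^2.$$

At $w_i$ the maximum equals $\sqrt{P_i}$ and is attained only by the term with index $i$. Thus $\nabla\Psi(w_i)=u_i$.

The Moreau envelope $e(x)=\min_w\{\Psi(w)+\frac12\|x-w\|^2\}$ is convex and has a $1$-Lipschitz gradient. At $x_i=w_i+u_i$ the minimizer is $w_i$, so $\nabla e(x_i)=u_i$. Hence

$$f(x)=\frac\mu2\|x\|^2+(1-\mu)e(x)$$

belongs to $\mathcal F_{\mu,1}$, has $f_*=0$, and satisfies $\nabla f(x_i)=g_i$ for $i=1,2,3$. It is positively homogeneous of degree two. Therefore $\nabla f(x_k)=g_k$ and $f_{k+3}=\nu^2f_k>0$ for all $k$.

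As $\mu\to0$, we have $g_i\to(1,z_i)$ for $1\le i\le4$. By (3.3) and $g_{k+3}=\nu g_k$, condition (3.1) holds for all small $\mu$ with one constant $\sigma_0<1$. Finally, $\rho^3=1-6\mu+O(\mu^2)<\nu$ for small $\mu$, so that $f_k^{1/k}\to\nu^{2/3}>\rho^2$. □

## 4. Some discussions

The optimal stepsize property of [4] has a counterpart on all of $\mathcal F_{\mu,L}$. The Dai–Yang method has the worst-case rate of $\alpha^{OPT}$, and it can be as slow as that bound only if its stepsizes tend to $\alpha^{OPT}$. Unlike the theorem in [4], this is an alternative. When the error is $o(\rho^{2k})$, we do not prove that the stepsizes converge.

With $\Delta x=x_{k+1}-x_k$ and $\Delta g=g_{k+1}-g_k$, consider the three implicit secant rules

$$\alpha_k=\frac{\|\Delta x\|^2}{\Delta x^T\Delta g},\qquad\alpha_k=\frac{\|\Delta x\|}{\|\Delta g\|},\qquad\alpha_k=\frac{\Delta x^T\Delta g}{\|\Delta g\|^2}.$$

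They are equivalent to $g_k^Tg_{k+1}=c\|g_{k+1}\|^2$ with $c=0$, $\frac12$ and $1$, respectively. The third rule, used by itself, also has the rate $\rho$. Indeed, it gives $G-\|g_+\|^2=\|g-g_+\|^2\ge0$, and in the normalization $L=1$, (2.7) and $S_3\ge0$ become

$$[(1+\mu)\alpha-1]\,(G-\|g_+\|^2)\ge\mu\alpha^2G.$$

Since $(1+\mu)\alpha-1\le\frac14(1+\mu)^2\alpha^2$, we get $\|g_+\|\le\rho\|g\|$. Thus the rate is kept when $c$ varies freely in $[0,\frac12]$, and when $c=1$ at every step. By Theorem 3.1, it can be lost when $c$ varies freely in $[0,1]$. We have not determined the largest admissible interval, and we do not treat steps that overshoot the minimizer along the line.

For the alternate method, (2.4) gives the factor

$$\hat\rho^{\,2}=1-\frac{2+\sqrt5}\kappa+O(\kappa^{-2})$$

per iteration, compared with $\rho^2=1-4/\kappa+O(\kappa^{-2})$. This method is monotone and uses none of $\mu$, $L$ and $f_*$. For every $\kappa>1$, its worst-case rate is nevertheless better than that of the exact line search and of every constant stepsize. We do not claim that $\hat\rho$ is sharp, and the linear systems tested in [4] show a much larger gain.

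All our rates count iterations, and a line search generally needs several gradient evaluations. It would be interesting to know whether an explicit version of (1.4), with one evaluation per iteration, can keep the rate $\rho$.
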